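# The Excess Entropy of Uniformly Mixing Finite-Alphabet Processes: An Integral Test and Countable-State Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf E(L)$ be the mutual information between the past of a stationary finite-alphabet process and its next $L$ symbols. We determine how fast $\mathbf E(L)$ can grow if the process is uniformly mixing ($\phi$-mixing). A nondecreasing function $f\ge0$ is an eventual lower bound on $\mathbf E(L)$ for some such process if and only if $\sum_L f(L)/(L\log^2L)<\infty$. Thus $\mathbf E(L)=o(\log L)$ however slowly the process mixes. The excess entropy can nevertheless be infinite, at any prescribed nonincreasing, nonsummable mixing rate. The examples have eight letters and are generated by invariant countable-state hidden Markov models. Two further results hold for all $\phi$-mixing finite-alphabet processes, with no assumption on the rate. Memoryless noise of full support makes the excess entropy finite. And the log-probability of a length-$L$ block obeys a central limit theorem, unless its standard deviation is $O(\log L)$.

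## I. Introduction

The information $\mathbf E(L)$ that the past of a stationary process carries about its next $L$ symbols increases to a limit $\mathbf E$, the *excess entropy*. The process is *finitary* if this limit is finite and *infinitary* otherwise. In the infinitary case, the growth of $\mathbf E(L)$ is used to grade the process's complexity [1, 2]. Natural language, for instance, is conjectured to have power-law growth [3, 4].

A basic problem is to identify the mechanisms that can make $\mathbf E$ diverge [5]. The simplest is nonergodicity, in which the process never forgets a parameter. But a process may forget and still be infinitary. Bradley gave a mixing example over a finite alphabet [6]. Travers and Crutchfield showed that an invariant countable-state hidden Markov model (HMM) suffices: their ergodic Branching Copy Process has $\mathbf E(L)\ge c\log L$ [7]. Dębowski obtained power laws, both for ergodic countable-state HMMs [8] and for mixing processes [9].

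How thoroughly, then, can an infinitary process forget? The Branching Copy Process is $\beta$-mixing, meaning that the distant future is close in total variation to its stationary law for *most* pasts. On the other hand, $\psi$-mixing bounds likelihood ratios outright, and so makes a finite-alphabet process finitary. Between them lies Ibragimov's *uniform* or *$\phi$-mixing*, which asks for closeness in total variation for *every* past. Over general alphabets, $\phi$-mixing does not control the information shared by past and future [10, Sec. 2.1]. Over a finite alphabet, continuity of entropy in total variation gives a bound, but one that does not exclude power laws. We know of no earlier determination of the possible growth, and of no earlier $\phi$-mixing infinitary process over a finite alphabet.

We settle the finite-alphabet case. Every stationary $\phi$-mixing process over a finite alphabet satisfies

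$$\sum_{L\ge2}\frac{\mathbf E(L)}{L\log^2L}<\infty .$$

Conversely, every nondecreasing function that passes this test is eventually dominated by $\mathbf E(L)$ for a $\phi$-mixing process with a countable-state generator (Theorem 1). So sustained growth like $\log L/(\log\log L)^{1+\epsilon}$ is possible for every $\epsilon>0$, while sustained growth like $\log L/\log\log L$ is not.

We also find the dependence on the mixing rate (Theorem 2). A nonincreasing rate forces finite excess entropy exactly when it is summable. At rate $n^{-\gamma}$, the largest order of growth is $(\log L)^{1-\gamma}$ for $0<\gamma<1$ and $\log\log L$ for $\gamma=1$.

One mechanism lies behind both directions. Under uniform mixing, an observer who has not seen the past can match one who has by restarting its predictions a few times. The number of restarts has a geometric tail, so unbounded information can be carried only by their *timing*. Our construction uses exactly this channel. It copies information from the past less often than the same symbols arise by chance, and announces each copy only after it is complete.

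The method has two further consequences for $\phi$-mixing finite-alphabet processes. First, their infinite memory is fragile, since any memoryless noise of full support makes them finitary (Proposition 3). Second, the Shannon–McMillan–Breiman theorem has Gaussian fluctuations, unless those fluctuations are $O(\log L)$ (Proposition 4). The earlier central limit theorems of this kind known to us allow weaker types of mixing, but require a rate [11–13]. Ours requires none.

## II. Background

### A. Excess Entropy

Throughout, $(X_t)_{t\in\mathbb Z}$ is stationary and takes values in a finite alphabet $\mathcal X$. We write $X_{s:t}=X_s\cdots X_{t-1}$ for blocks, $\overleftarrow X=X_{-\infty:0}$ for the past, and $\mathbb P(w)$ for the stationary probability of a word $w$. Logarithms are base 2. The letters $c$ and $C$ denote positive constants that may depend on the process.

**Definition 1.** With $h_\mu$ the entropy rate,

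$$\mathbf E(L)=I[\overleftarrow X;X_{0:L}]=H[X_{0:L}]-h_\mu L,\qquad \mathbf E=\lim_{L\to\infty}\mathbf E(L).$$

The function $\mathbf E(L)$ is nondecreasing, is unchanged by time reversal, and dominates the mutual information between adjacent length-$L$ blocks. It is the mean of the *information density*

$$\iota_L=\log\frac{\mathbb P(X_{0:L}\mid\overleftarrow X)}{\mathbb P(X_{0:L})}.$$

We will often change the denominator. If $Q$ is any distribution on $\mathcal X^L$, then $\xi=\log\,[Q(X_{0:L})/\mathbb P(X_{0:L})]$ satisfies $\mathbb E\,2^{\xi}\le1$. Hence

$$\mathbb E\,\xi\le0\qquad\text{and}\qquad\mathbb P(\xi>\lambda)\le2^{-\lambda}.\tag{1}$$

### B. Mixing Coefficients

**Definition 2.** For $n\ge0$, let

$$d_n(\overleftarrow X)=\sup_B\big|\mathbb P(X_{n:\infty}\in B\mid\overleftarrow X)-\mathbb P(X_{n:\infty}\in B)\big|,$$

and set $\beta(n)=\mathbb E\,d_n$ and $\phi(n)=\operatorname{ess\,sup}d_n$. The process is *$\phi$-mixing* if $\phi(n)\to0$.

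Our $n$ counts the skipped symbols, so it is one less than the index in Ref. [10]. Both sequences are nonincreasing, and $\beta(n)\le\phi(n)$. Equivalently, $\phi(n)$ is the supremum of $|\mathbb P(B\mid A)-\mathbb P(B)|$ over past events $A$ of positive probability and events $B$ determined by $X_{n:\infty}$.

### C. Hidden Markov Models

We use the class of generators studied in Ref. [7].

**Definition 3.** A *countable-state HMM* consists of a countable state set, nonnegative matrices $T^{(x)}$, $x\in\mathcal X$, whose sum is stochastic, and a distribution $\pi$ that is invariant under this sum. It generates the process with $\mathbb P(w_1\cdots w_n)=\|\pi T^{(w_1)}\cdots T^{(w_n)}\|_1$.

**Remark.** The Branching Copy Process has a unifilar generator with a synchronizing word $w$. No generator of that kind can produce a $\phi$-mixing infinitary process. Indeed, choosing $n$ with $\phi(n)<\mathbb P(w)/2$ shows that the probability that $w$ is absent from $X_{0:t}$ decays exponentially in $t$. By Ref. [7, App. A], $\mathbf E(t+1)-\mathbf E(t)$ is at most $\log|\mathcal X|$ times this probability. Our generator will therefore hide its renewals.

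## III. Bounds

### A. The Restart Code

In Secs. III A and III B we assume only that $\phi(g)<1$ for one fixed $g\ge0$. Ergodicity is not needed. Write $\phi=\phi(g)$ and set

$$K=\frac2{1-\phi},\qquad\theta=\frac{2\phi}{1+\phi}<1,\qquad b=(g+1)\log|\mathcal X|+\log(2K).$$

The following lemma compares the conditional law of the future with a single law that ignores the past. Its stopping-time argument is in the spirit of the John–Nirenberg inequality [14]. Mixing over restart times is a device from the coding of piecewise-stationary sources [15].

**Lemma 1.** *For each $n\ge0$ there are a probability measure $Q_n$ on one-sided sequences, a random integer $N\ge0$, and random positive integers $\tau_1,\dots,\tau_N$ such that*

$$\mathbb P(N>j)\le2\beta(n)\,\theta^{\,j}\qquad(j\ge0)\tag{2}$$

*and, almost surely, for every $L$,*

$$\log\frac{\mathbb P(X_{0:L}\mid\overleftarrow X)}{Q_n(X_{0:L})}\le n\log|\mathcal X|+\log(2K)+\sum_{i\le N:\ \tau_i\le L}\big(b+2\log(\tau_i+1)\big).\tag{3}$$

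*Proof.* We cut the future into segments. Fix a starting time $t$ and a gap length $a$. Given $X_{-\infty:t}$, call a word $v$ *revealing* if

$$\mathbb P(X_{t+a:t+a+|v|}=v\mid X_{-\infty:t})>K\,\mathbb P(v).$$

Let $\tau$ be the least $j\ge1$ for which $X_{t+a:t+a+j}$ is revealing, with $\tau=\infty$ if there is none. The *segment* starting at $t$ consists of the $a$ gap symbols, a *core* formed by the next $\tau-1$ symbols, and, if $\tau<\infty$, one last symbol. No prefix of the core is revealing.

With the history held fixed, let $u$ and $u'$ be the conditional and stationary probabilities that $X_{t+a:\infty}$ has a revealing prefix. Summing over minimal revealing words gives $u\ge Ku'$. Also, $u-u'\le d_a(X_{-\infty:t})$. Therefore

$$\mathbb P(\tau<\infty\mid X_{-\infty:t})\le\frac K{K-1}\,d_a(X_{-\infty:t})=\frac{2\,d_a(X_{-\infty:t})}{1+\phi}.\tag{4}$$

Start the first segment at time $0$ with gap $n$. Whenever a segment ends, start the next with gap $g$. Let $N$ be the number of finite segments, and let $\tau_i$ be the value of $\tau$ in the $i$th. Whether a segment starts at $t$ is determined by $X_{-\infty:t}$, so Eq. (4) applies to each segment in turn. The first is finite with probability at most $2\beta(n)$. Each later one is finite with conditional probability at most $\theta$. This proves Eq. (2).

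Define $Q_n$ as the law of the following procedure, which begins with $a=n$.

1. Emit $a$ independent uniform symbols.
2. Draw $j$ from the distribution $q(\infty)=\frac12$, $q(j)=\frac1{2j(j+1)}$ for $j\ge1$.
3. Emit $j-1$ symbols from a fresh sample of the stationary process.
4. If $j<\infty$, emit one uniform symbol and return to Step 1 with $a=g$.

Suppose that exactly $r\le N$ segments are completed inside $[0,L)$. Their values $\tau_i$ are at most $L$. Let $v_1,\dots,v_r$ be their cores, and let $v_{r+1}$ be the possibly empty part of the next core that lies in $[0,L)$.

The conditional probability of a segment is at most that of its core. Since no $v_i$ is revealing, the chain rule gives

$$\mathbb P(X_{0:L}\mid\overleftarrow X)\le K^{r+1}\prod_{i=1}^{r+1}\mathbb P(v_i).$$

Keeping only the draws $\tau_1,\dots,\tau_r,\infty$ in the procedure gives

$$Q_n(X_{0:L})\ge\frac12\,|\mathcal X|^{-n-r(g+1)}\prod_{i=1}^rq(\tau_i)\prod_{i=1}^{r+1}\mathbb P(v_i).$$

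Dividing, and using $1/q(j)\le2(j+1)^2$, yields Eq. (3). ∎

### B. Growth of the Excess Entropy

**Proposition 1.** *If a stationary finite-alphabet process has $\phi(g)<1$ for some $g$, then*

$$\sum_{L\ge2}\frac{\mathbf E(L)}{L\log^2L}<\infty .$$

*In particular, $\mathbf E(L)=o(\log L)$.*

*Proof.* Take $n=0$ in Lemma 1. Equation (2) gives $\mathbb EN<\infty$. By Eqs. (1) and (3),

$$\mathbf E(L)\le\log(2K)+b\,\mathbb EN+2\,\mathbb E\sum_{i\le N}\log(\tau_i+1)\,\mathbf 1\{\tau_i\le L\}.$$

Neither $N$ nor the $\tau_i$ depend on $L$. For every $\tau\ge1$,

$$\sum_{L\ge\max(\tau,2)}\frac1{L\log^2L}\le\frac C{\log(\tau+1)}.$$

Exchanging the sums therefore bounds the series by $C(1+\mathbb EN)$.

Since $\mathbf E(\cdot)$ is nondecreasing, the tail of the series from $L$ onward is at least $c\,\mathbf E(L)/\log L$. This tail tends to zero. ∎

Thus any stationary finite-alphabet process whose block mutual information grows at least logarithmically has $\phi(n)=1$ for all $n$, in both directions of time.

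The next bound brings in the mixing rate. Only the first $\log L$ coefficients matter.

**Proposition 2.** *If a stationary finite-alphabet process has $\phi(g)<1$ for some $g$, then for all $L\ge1$,*

$$\mathbf E(L)\le C\Big(1+\sum_{0\le n\le\log L}\beta(n)\Big),$$

*where $C$ depends only on $g$, $\phi(g)$ and $|\mathcal X|$.*

*Proof.* Let $\ell=1+\lfloor\log L\rfloor$, so that $\log(L+1)\le\ell$. For each $n\ge0$, apply Lemma 1 with $j=\lfloor n/\ell\rfloor$, and apply Eq. (1) with $Q=Q_n$ and $\lambda=n$. Outside an event of probability at most $2\beta(n)\theta^{\,j}+2^{-n}$,

$$\iota_L\le n\log|\mathcal X|+\log(2K)+j(b+2\ell)+n\le C_0(n+1).$$

Here $C_0$ depends only on $g$, $\phi$ and $|\mathcal X|$. Summing these tail bounds gives

$$\mathbf E(L)\le C_0\Big(3+2\sum_{n\ge0}\beta(n)\,\theta^{\lfloor n/\ell\rfloor}\Big)\le C_0\Big(3+\frac2{1-\theta}\sum_{n<\ell}\beta(n)\Big).$$

The last step groups the terms into blocks of length $\ell$ and uses the monotonicity of $\beta$. ∎

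### C. Noise and Fluctuations

The logarithm in Eq. (3) is the price of naming the restart times. If no symbol is ever nearly impossible, these times need not be named. Appendix A proves the following.

**Proposition 3.** *Suppose a stationary finite-alphabet process has $\phi(g)<1/2$ for some $g$. Suppose also that, for some $\eta>0$,*

$$\mathbb P(X_0=x\mid X_t,\ t\ne0)\ge\eta\quad\text{a.s., for all }x\in\mathcal X.$$

*Then $\mathbf E<\infty$. In particular, a $\phi$-mixing finite-alphabet process becomes finitary when passed through any finite memoryless channel whose transition probabilities are all positive.*

Lemma 1 also shows that $-\log\mathbb P(X_{0:L})$ is additive over blocks, up to logarithmic errors. Appendix B deduces the following.

**Proposition 4.** *For a stationary $\phi$-mixing finite-alphabet process, let $\sigma_L^2$ be the variance of $-\log\mathbb P(X_{0:L})$. Then either $\sigma_L=O(\log L)$, or else $\sigma_L=L^{1/2+o(1)}$ and*

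$$\frac{-\log\mathbb P(X_{0:L})-h_\mu L}{\sigma_L}$$

*converges in distribution to a standard normal variable.*

## IV. Constructions

### A. Covert Copy Process: A uniformly mixing family with countable-state presentations

We first describe the idea. For each $k$ the process maintains a register of $m_k=4^k$ bits, whose contents can be computed from the past. From time to time the register is reloaded. With probability about $p_k$, it is first copied to the output, which conveys $m_k$ bits from past to future. Copying is also the mechanism of Ref. [7]. Two changes make it compatible with uniform mixing.

First, copies are *covert*. They are hidden among random decoy words, and they are rarer than decoys that match the register by accident. So no past makes an observer confident that a copy is under way. A single flag afterwards identifies the copy. As in a timing channel [16], the information lies in when the flag appears.

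Second, the registers are continually *stirred* by visible random bits. An observer who sees every symbol can undo the stirring. One who misses $5m_k$ consecutive symbols loses the $k$th register entirely. The register can therefore hold information for a time exponential in $m_k$, yet mix in a time linear in $m_k$.

Formally, fix $p_k\ge0$, $k\ge1$, with $\sum_kp_k\le1/10$. Choose an irreducible polynomial $\chi_k\in\mathbb F_2[z]$ of degree $m_k=4^k$. Identify the field $\mathbb F_2[z]/(\chi_k)$ with the $m_k$-bit words by listing coefficients. Multiplication by $z$ is invertible in each of these fields.

Let $\omega_t=(Y_t,M_t,D_t,U_t)$, $t\in\mathbb Z$, be i.i.d. with independent coordinates. The *layout* $Y_t$, the *stirring bit* $M_t$, and the *decoy* $D_t$ are fair bits. The *coin* $U_t$ is uniform on $[0,1]$.

A *run of length $\ell\ge0$* is an interval $[s,s+\ell]$ with

$$Y_{s-1}=1,\qquad Y_s=\dots=Y_{s+\ell-1}=0,\qquad Y_{s+\ell}=1.$$

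Its *start* is $s$, its *body* is $[s,s+\ell)$, and its *end* is $s+\ell$. Almost surely, the runs partition $\mathbb Z$. We distinguish two kinds:

- A *$k$-key* is a run of length $2m_k$.
- A *$k$-copy* is a run of length $m_k$ whose end $e$ has $U_e<p_k2^{-m_k}$.

The lengths $m_k$ and $2m_k$, $k\ge1$, are all distinct. The runs that follow a given $1$ in the layout are i.i.d., and for each of them

$$\mathbb P(k\text{-key})=2^{-2m_k-1},\qquad\mathbb P(k\text{-copy})=p_k\,2^{-2m_k-1}.\tag{5}$$

Hence the first run that is a $k$-key or a $k$-copy is a copy with probability $p_k/(1+p_k)$.

Let $t$ be the start of a run, and let $s$ be the start of the last $k$-key that ends before $t$. The *$k$th register* is

$$R_k(t)=z^{t-s}D_{s:s+m_k}+\sum_{u=s}^{t-1}M_uz^{t-1-u}\pmod{\chi_k}.$$

If $t<t'$ are starts of runs and $[t,t')$ contains no $k$-key, then

$$R_k(t')=z^{t'-t}R_k(t)+\sum_{u=t}^{t'-1}M_uz^{t'-1-u}\pmod{\chi_k}.\tag{6}$$

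**Definition 4.** The *Covert Copy Process* with parameters $(p_k)$ is $X_t=(Y_t,M_t,V_t)\in\{0,1\}^3$, where:

1. On the body of a $k$-copy with start $s$, $V_{s:s+m_k}=R_k(s)$.
2. On the body of any other run, $V_t=D_t$.
3. At the end of a run, $V_t=1$ if the run is a copy and $V_t=0$ otherwise.

The process is a shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic. Claim 1 below gives its generator. Claims 2 and 3 bound its mixing rate, and Claim 4 bounds its memory from below.

**Claim 1.** *The process is generated by an irreducible countable-state HMM.*

*Proof.* Call $t$ a *cut* if $Y_{t-1}=1$ and, for every $k$, the first $k$-key or $k$-copy starting at or after $t$ is a key. By Eq. (5),

$$\mathbb P(0\text{ is a cut})\ge\tfrac12\Big(1-\sum_kp_k\Big)>0.$$

By ergodicity, cuts occur infinitely often in both directions.

The event that $0$ is a cut is the intersection of $\{Y_{-1}=1\}$ with an event determined by $\omega_{0:\infty}$. So $\omega_{-\infty:0}$ and $\omega_{0:\infty}$ remain independent when we condition on it.

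On this event, every copy at nonnegative times uses a key at nonnegative times. Hence the outputs and cuts at nonnegative times are functions of $\omega_{0:\infty}$. The outputs at negative times are functions of $\omega_{-\infty:0}$, and so are the cuts. Indeed, $s<0$ is then a cut exactly when $Y_{s-1}=1$ and, for each $k$, the first $k$-key or $k$-copy in $[s,0)$, if there is one, is a key.

Conditional on a cut at $0$, the words between successive cuts form a stationary sequence. Their mean length is $1/\mathbb P(0\text{ is a cut})$, by Kac's formula. We have shown that the past and future of this sequence are independent, so it is i.i.d. Let $\nu$ be the law of one word.

Take as states the pairs $(w,i)$ with $\nu(w)>0$ and $1\le i\le|w|$. State $(w,i)$ emits $w_i$. It moves to $(w,i+1)$ if $i<|w|$, and otherwise to $(w',1)$ with probability $\nu(w')$. This chain is irreducible. With the invariant distribution $\pi(w,i)=\mathbb P(0\text{ is a cut})\,\nu(w)$, it generates the process. ∎

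To bound $\phi(n)$, we suppress the few copies that can carry information across the gap $[0,n)$. Fix $n\ge0$. We use the following notation:

- An index $k$ is *short* if $5m_k\le n$, and *long* otherwise. Keys and copies are called short or long accordingly.
- $\delta_n=\sum_{k\text{ long}}p_k$.
- $t_0=\lfloor n/2\rfloor$. Then $2m_k<t_0\le n-t_0$ for every short $k$, and $\sum_{k\text{ short}}m_k\le t_0$.
- $T=1+\min\{t\ge t_0:Y_t=1\}$ is the first start of a run after $t_0$.

To *suppress* a copy is to output its decoys and a flag $0$, as though it were not a copy. This changes no register.

Let $\widehat X^-$ be the past $\overleftarrow X$, computed with the run containing time $0$ suppressed if it is a long copy. Let $\widehat X^+$ be $X_{n:\infty}$, computed with the following copies suppressed:

- the run containing $t_0$, if it is a long copy;
- for each long $k$, every $k$-copy that starts at or after $T$ and precedes the first $k$-key starting at or after $T$.

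**Claim 2.** *$\widehat X^-$ is a function of $\omega_{-\infty:t_0}$, and it is independent of $\widehat X^+$.*

*Proof.* Consider two collections of variables:

- $\mathcal A$ consists of $(Y_t,U_t)$ for $t<t_0$ and $(M_t,D_t)$ for $t<0$.
- $\mathcal B$ consists of $(Y_t,U_t)$ for $t\ge t_0$ and $(M_t,D_t)$ for $t\ge\min(T,n)$.

They are functions of $\omega_{-\infty:t_0}$ and $\omega_{t_0:\infty}$ respectively, so they are independent.

A short copy containing $0$ ends before $t_0$. Hence $\widehat X^-$ is a function of $\mathcal A$.

A short copy containing $t_0$ ends before $n$. Each unsuppressed long copy starting at or after $T$ uses a key starting at or after $T$. Hence, by Eq. (6), $\widehat X^+$ is a function of $\mathcal B$ and the vector $R=(R_k(T))_{k\text{ short}}$.

It remains to show that $R$ is uniformly distributed given $(\mathcal A,\mathcal B)$. Under this conditioning all runs are known, and the bits $M_t,D_t$ with $0\le t<\min(T,n)$ are still independent and fair. For short $k$, let $s_k$ be the start of the last $k$-key ending before $T$. Then $s_k\le t_0$, so this key ends before $\min(T,n)$. Condition further on all the remaining bits, except $M_{0:t_0}$ and the words $D_{s_k:s_k+m_k}$ with $s_k\ge0$.

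If $s_k<0$, then $R_k(T)$ is a known element plus $z^{T-t_0}$ times the residue modulo $\chi_k$ of

$$\sum_{u=0}^{t_0-1}M_uz^{t_0-1-u}.$$

This is a uniformly random polynomial of degree less than $t_0$. The short $\chi_k$ are pairwise coprime, with total degree at most $t_0$. By the Chinese remainder theorem, the registers with $s_k<0$ are jointly uniform.

Now condition on $M_{0:t_0}$ as well. Each register with $s_k\ge0$ is a bijective function of its own word $D_{s_k:s_k+m_k}$. These words are independent and uniform, so these registers are jointly uniform too.

Thus $\mathcal A$, $\mathcal B$ and $R$ are mutually independent, which proves the claim. ∎

**Claim 3.** *For every $n\ge0$, $\phi(n)\le10\,\delta_n$. In particular, the process is $\phi$-mixing.*

*Proof.* Write $\delta=\delta_n$. Let $A$ be a measurable set of pasts, and put $a=\mathbb P(\overleftarrow X\in A)$ and $\hat a=\mathbb P(\widehat X^-\in A)$. For long $k$, let $F_k$ be the event that the run containing $0$ is a $k$-copy. Outside these events, $\widehat X^-=\overleftarrow X$.

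When the run containing $0$ has length $m_k$ with $k$ long, $\widehat X^-$ does not depend on its coin. Therefore

$$\mathbb P(\widehat X^-\in A,\ F_k)\le p_k2^{-m_k}\,\hat a.$$

On $F_k$, neither $\overleftarrow X$ nor the copied register depends on the decoys in the body of that run. Given everything else, these decoys equal the register with probability $2^{-m_k}$, and in that case $\widehat X^-=\overleftarrow X$. Therefore

$$\mathbb P(\overleftarrow X\in A,\ F_k)\le2^{m_k}\,\mathbb P(\widehat X^-\in A,\ F_k)\le p_k\,\hat a.$$

This is the step that uses covertness. Summing over long $k$, we find for every event $H$ that

$$\big|\mathbb P(\overleftarrow X\in A,\ H)-\mathbb P(\widehat X^-\in A,\ H)\big|\le\delta\hat a.\tag{7}$$

In particular, $|a-\hat a|\le\delta\hat a$.

Next, condition on $\omega_{-\infty:t_0}$. The coin of the run containing $t_0$ has not been seen, so this run is a long copy with probability at most $\delta$. By Eq. (5), the probability that some copy starting at or after $T$ is suppressed is also at most $\delta$. Hence $\widehat X^+\ne X_{n:\infty}$ with conditional probability at most $2\delta$.

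Let $\widehat Q$ be the law of $\widehat X^+$. By Claim 2, for every measurable $B$,

$$\big|\mathbb P(\widehat X^-\in A,\ X_{n:\infty}\in B)-\hat a\,\widehat Q(B)\big|\le2\delta\hat a.$$

Combining this with Eq. (7), and using $\delta\le1/10$, gives

$$\big|\mathbb P(\overleftarrow X\in A,\ X_{n:\infty}\in B)-a\,\widehat Q(B)\big|\le4\delta\hat a\le5\delta a.$$

So the law of $X_{n:\infty}$ given any past event of positive probability is within $5\delta$ of $\widehat Q$. This includes the unconditional law, and the triangle inequality completes the proof. ∎

**Claim 4.** *For every $L\ge1$,*

$$\mathbf E(L)\ge\frac18\sum_{k:\ 3m_k\le\log L}p_km_k.$$

*Proof.* By the chain rule, $\mathbf E(L)\ge I[\overleftarrow X;X_{1:L}\mid X_0]$. Condition on a value of $X_0$ with $Y_0=1$. Such values have total probability $1/2$.

A run then starts at time $1$, and the conditioning involves only $Y_t,M_t,U_t$ for $t\le0$. The registers $R_k(1)$ are functions of $(\overleftarrow X,X_0)$, since the decoys in a key are displayed. They are built from distinct keys, so they are independent, uniform, and independent of $(Y,M,U)$.

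Let $\mathcal K$ be the set of $k$ with $3m_k\le\log L$ for which the first $k$-key or $k$-copy after time $0$ is a copy that ends before $L$. This set is independent of the registers $R_k(1)$, and it can be read from $X_{1:L}$. For $k\in\mathcal K$, the block $X_{1:L}$ displays the copied register and all the intervening stirring bits. It therefore determines $R_k(1)$ through Eq. (6). By data processing,

$$\mathbf E(L)\ge\frac12\sum_km_k\,\mathbb P(k\in\mathcal K).$$

Fix $k$ with $3m_k\le\log L$. The first $k$-key or $k$-copy is a copy with probability at least $p_k/2$. Condition on this event. By Eq. (5), the mean number of runs that precede the copy is at most $2^{2m_k+1}$. Each occupies at most $2$ sites on average, since an unconditioned run occupies $2$ on average and the excluded runs are longer.

The end of the copy thus has mean at most $2^{2m_k+2}+m_k+1\le2^{2m_k+3}$. Since $L\ge2^{3m_k}\ge2^{2m_k+4}$, Markov's inequality shows that the copy ends before $L$ with conditional probability at least $1/2$. Hence $\mathbb P(k\in\mathcal K)\ge p_k/4$. ∎

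### B. Choosing the Parameters

The claims show that the bounds of Sec. III B are sharp. Set $L_k=2^{3m_k}$.

**Theorem 1.** *For a nondecreasing function $f:\mathbb N\to[0,\infty)$, the following are equivalent.*

1. *$\sum_{L\ge2}f(L)/(L\log^2L)<\infty$.*
2. *Some $\phi$-mixing process on eight letters, generated by an irreducible countable-state HMM, has $\mathbf E(L)\ge f(L)$ for all large $L$.*
3. *Some stationary finite-alphabet process with $\phi(g)<1$ for some $g$ has $\mathbf E(L)\ge f(L)$ for all large $L$.*

*Proof.* Statement 2 trivially implies Statement 3, which implies Statement 1 by Proposition 1.

Assume Statement 1. Comparison with an integral gives

$$\sum_{L_{k+1}\le L<L_{k+2}}\frac1{L\log^2L}\ge\frac{\ln2}{16\,m_k}.$$

Since $f$ is nondecreasing, it follows that $\sum_kf(L_{k+1})/m_k<\infty$.

Put $p_k=8f(L_{k+1})/m_k$ for $k\ge k_0$ and $p_k=0$ otherwise, with $k_0$ so large that $\sum_kp_k\le1/10$. By Claims 1 and 3, the Covert Copy Process with these parameters is $\phi$-mixing and has the required generator. For $k\ge k_0$ and $L_k\le L<L_{k+1}$, Claim 4 gives

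$$\mathbf E(L)\ge p_km_k/8=f(L_{k+1})\ge f(L).\qquad∎$$

**Theorem 2.** *Let $1\ge r_0\ge r_1\ge\cdots>0$ tend to zero, and put $\bar r(L)=\sum_{0\le n\le\log L}r_n$.*

1. *Every stationary finite-alphabet process with $\phi(n)\le r_n$ for all $n$ has $\mathbf E(L)=O(\bar r(L))$.*
2. *Some Covert Copy Process has $\phi(n)\le r_n$ for all $n$ and $\limsup_L\mathbf E(L)/\bar r(L)>0$.*
3. *If $r_n=(n+1)^{-\gamma}$ with $0<\gamma\le1$, this process can be chosen so that $\liminf_L\mathbf E(L)/\bar r(L)>0$.*

*Consequently, the condition $\phi(n)\le r_n$ forces all stationary finite-alphabet processes to be finitary if and only if $\sum_nr_n<\infty$.*

*Proof.* Part 1 follows from Proposition 2.

For Part 2, let $a_k$ be the largest integer power of $2$ not exceeding $r_{5m_k}$, and put $p_k=(a_k-a_{k+1})/10$. Then $\sum_kp_k\le1/10$. Given $n$, let $k$ be the least index with $5m_k>n$. Claim 3 gives $\phi(n)\le a_k\le r_n$.

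Since $a_k\to0$, there are infinitely many $j$ with $a_{j+1}<a_j$. For such $j$ we have $a_{j+1}\le a_k/2$ for all $k\le j$. Summing by parts, with the convention $m_0=0$,

$$10\sum_{k=1}^jp_km_k=\sum_{k=1}^j(a_k-a_{j+1})(m_k-m_{k-1})\ge\frac3{16}\sum_{k=1}^jm_kr_{5m_k}.$$

On the other hand, grouping the indices $n\ge20$ into the intervals $[5m_k,20m_k)$ gives

$$\bar r(L_j)\le20+15\sum_{k=1}^jm_kr_{5m_k}.$$

The last sum is at least $4r_{20}>0$. So Claim 4 yields $\mathbf E(L_j)\ge c\,\bar r(L_j)$ for all such $j$.

For Part 3, note that at a polynomial rate the successive indices $j$ with $a_{j+1}<a_j$ have bounded differences. Also, $\bar r(L_{k+1})\le4\,\bar r(L_k)$ because $r_n$ is nonincreasing. Since $\mathbf E(L)$ is nondecreasing, the lower bound extends to all large $L$ with a smaller constant.

The final assertion follows from Parts 1 and 2, since $\bar r$ is bounded exactly when $\sum_nr_n<\infty$. ∎

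## V. Conclusion

Over a finite alphabet, uniform mixing does not make a process finitary, but it confines the growth of $\mathbf E(L)$ to a range described by an exact integral test. Countable-state generators already show that the test is sharp. The phenomenon found by Travers and Crutchfield therefore persists under $\phi$-mixing at any nonincreasing, nonsummable rate.

It persists only in a weak form, however. The divergence is slower than logarithmic, and any memoryless noise of full support removes it. A stationary finite-alphabet model whose block mutual information follows a power law, as has been proposed for language, cannot be uniformly mixing at any rate.

We have not determined whether the same test is sharp for unifilar countable-state generators, or for processes that are $\phi$-mixing in both directions of time.

## Appendix A

*Proof of Proposition 3.* Put $\phi'=2\phi(g)<1$, $K'=2/(1-\phi')$ and $\theta'=2\phi'/(1+\phi')$. Cut the future into segments as in Lemma 1, using gap $g$ throughout. This time, for a segment starting at $t\ge0$, call $v$ revealing if

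$$\mathbb P(X_{t+g:t+g+|v|}=v\mid X_{-\infty:t})>K'\,\mathbb P(X_{t+g:t+g+|v|}=v\mid X_{0:t}).$$

Both conditional laws of $X_{t+g:\infty}$ are within $\phi(g)$ of the stationary law, so they are within $\phi'$ of each other. The argument for Eq. (4) shows that each segment is finite with conditional probability at most $\theta'$. Hence the mean number of segments is at most $1/(1-\theta')$.

Consider a segment starting at $t<L$. Let $w$ be its part in $[0,L)$, and let $v$ be the part of its core in $[0,L)$. At most $g+1$ symbols of $w$ lie outside $v$. By hypothesis, each has probability at least $\eta$ given any set of other coordinates. With $w$ and $v$ in their respective positions, we obtain

$$\mathbb P(w\mid X_{-\infty:t})\le\mathbb P(v\mid X_{-\infty:t})\le K'\,\mathbb P(v\mid X_{0:t})\le K'\eta^{-(g+1)}\,\mathbb P(w\mid X_{0:t}).$$

Multiply over the segments, then take logarithms and expectations. The resulting bound does not depend on $L$:

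$$\mathbf E\le\frac{\log K'+(g+1)\log(1/\eta)}{1-\theta'}.$$

For the last assertion, note that a memoryless channel cannot increase $\phi(n)$. If all its transition probabilities are at least $\eta$, then each output symbol has probability at least $\eta$ given the whole input and all the other outputs. So the output satisfies both hypotheses. ∎

## Appendix B

We prove Proposition 4. Once approximate additivity is established, the argument follows the doubling and blocking method that Ibragimov used for partial sums [11]. We use his covariance inequality: if $\zeta$ is determined by $\overleftarrow X$, $\zeta'$ is determined by $X_{g:\infty}$, and $1/p+1/p'=1$ with $p,p'>1$, then

$$|\operatorname{Cov}(\zeta,\zeta')|\le2\,\phi(g)^{1/p}\,\|\zeta\|_p\,\|\zeta'\|_{p'}.\tag{8}$$

*Proof.* Let $W(s,t)=-\log\mathbb P(X_{s:t})$ and $S(s,t)=W(s,t)-\mathbb EW(s,t)$.

*Step 1: Approximate additivity.* For $s\le0$, put

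$$\Delta=W(s,0)+W(0,L)-W(s,L)=\log\frac{\mathbb P(X_{0:L}\mid X_{s:0})}{\mathbb P(X_{0:L})}.$$

Since $\mathbb E\,2^{-\Delta}\le1$, the negative part of $\Delta$ has uniformly bounded moments. For the positive part, take $Q_0$ from Lemma 1 and write

$$\Delta=\log\frac{\mathbb P(X_{0:L}\mid X_{s:0})}{\mathbb P(X_{0:L}\mid\overleftarrow X)}+\log\frac{\mathbb P(X_{0:L}\mid\overleftarrow X)}{Q_0(X_{0:L})}+\log\frac{Q_0(X_{0:L})}{\mathbb P(X_{0:L})}.$$

The first and third terms each exceed $\lambda$ with probability at most $2^{-\lambda}$, by Eq. (1) and its conditional version. The middle term is at most $C(1+N)\log(L+2)$, where $N$ has a geometric tail. Hence $\|\Delta\|_4\le C\log(L+2)$, uniformly in $s$. Equation (1) with uniform $Q$ also gives $\|W(s,t)\|_4\le C(t-s)$.

Now let $L=\ell_1+\dots+\ell_k\ge2$, and let $g\ge0$ be arbitrary. Starting at time $0$, lay down blocks of lengths $\ell_1,\dots,\ell_k$ separated by gaps of length $g$. Let $S_1,\dots,S_k$ be the values of $S$ on these blocks. Split the interval $[0,L+(k-1)g)$ in two ways: once at $L$, and once into the blocks and gaps. The bounds above give

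$$\Big\|S(0,L)-\sum_{i=1}^kS_i\Big\|_4\le Ck\,(g+\log L),\tag{9}$$

with $C$ independent of $k$, $g$ and $L$. Using Eq. (8) with $p=2$, we deduce

$$\sigma_L=\Big(1+O\big(k\sqrt{\phi(g)}\big)\Big)\Big(\sum_{i=1}^k\sigma_{\ell_i}^2\Big)^{1/2}+O\big(k(g+\log L)\big).\tag{10}$$

The same bounds show that changing $L$ by a bounded amount changes $S(0,L)$ by a bounded amount in the norm $\|\cdot\|_4$.

*Step 2: Growth of the variance.* Take $k=2$ and a large fixed $g$ in Eq. (10). There is then a constant $C_1$ such that, for $L'\ge L\ge2$,

$$\sigma_{2L}\ge1.4\,\sigma_L-C_1\log L,\qquad\sigma_{L'}\ge0.99\,\sigma_L-C_1\log L'.$$

Suppose that $\sigma_L/\log L$ is unbounded, and choose $J\ge16$ with $\sigma_J\ge10\,C_1\log J$. The first inequality gives $\sigma_{2J}\ge1.3\,\sigma_J\ge10\,C_1\log(2J)$. By induction, $\sigma_{2^jJ}\ge1.3^{\,j}\sigma_J$. Since $\log1.3>1/3$, the second inequality then gives $\sigma_L\ge L^{1/3}$ for all large $L$.

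From now on take $g=\lfloor\log L\rfloor$. For each fixed $k$, both error terms in Eq. (10) become negligible, so

$$\sigma_L\sim\sqrt k\;\sigma_{\lfloor L/k\rfloor}.\tag{11}$$

Iterating the case $k=2$ yields $\sigma_L=L^{1/2+o(1)}$.

*Step 3: Fourth moments.* Let $\mu_L=\|S(0,L)\|_4$, and take two blocks of length $\ell=\lfloor L/2\rfloor$. Expand the fourth power and apply Eq. (8) to the mixed terms. For large $L$ this gives

$$\mathbb E(S_1+S_2)^4\le\big(2+28\,\phi(g)^{1/4}\big)\mu_\ell^4+6\sigma_\ell^4\le3\mu_\ell^4+6\sigma_\ell^4.$$

By Eq. (9), $\mu_L\le3^{1/4}\mu_\ell+6^{1/4}\sigma_\ell+O(\log L)$. Dividing by $\sigma_L\sim\sqrt2\,\sigma_\ell$, we get, for large $L$,

$$\mu_L/\sigma_L\le0.95\,\mu_\ell/\sigma_\ell+2.$$

Hence $\limsup_L\mu_L/\sigma_L<\infty$.

*Step 4: The normal limit.* Fix $k$, and take $k$ blocks of length $\ell=\lfloor L/k\rfloor$. The joint law of $S_1,\dots,S_k$ is within total variation $k\,\phi(g)\to0$ of the product of its marginals. By Step 3 and the Berry–Esseen theorem, the distribution function of $\sum_iS_i/(\sqrt k\,\sigma_\ell)$ is within $C/\sqrt k+o(1)$ of the standard normal one, with $C$ independent of $k$.

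By Eqs. (9) and (11), the same holds for $S(0,L)/\sigma_L$. Since $k$ is arbitrary, $S(0,L)/\sigma_L$ is asymptotically standard normal.

Finally, $\mathbb EW(0,L)-h_\mu L=\mathbf E(L)$, which is $o(\log L)$ by Proposition 1 and therefore $o(\sigma_L)$. ∎
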